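\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptivity without Decorrelation: A Short Proof for AdaGrad-Norm\\
with Unbounded Gradients and Affine Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Faw, Tziotis, Caramanis, Mokhtari, Shakkottai and Ward that AdaGrad-Norm, with no tuning, approaches stationarity on smooth non-convex objectives at rate $\widetilde{\mathcal O}(1/\sqrt T)$ under affine noise variance. Earlier proofs replace the step size by a proxy that does not depend on the current stochastic gradient, and most of their effort goes into the resulting bias. We use no proxy and estimate no bias. A maximal inequality shows that the running sum of inner products between true and stochastic gradients is positive after an initial phase. From then on, a single summation by parts removes the step sizes. The argument recovers both rates of the original theorem, including their dependence on the failure probability and on all problem parameters, and lowers the factor $\log^{13/4}(T)$ to $\log(T)$.
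\end{abstract}

\section{Introduction}

Consider minimizing an $L$-smooth, possibly non-convex function $F$ by stochastic gradient descent (SGD). Suppose that the stochastic gradient $\g_t$ at the iterate $\w_t$ is unbiased, with variance at most $\sigma_0^2+\sigma_1^2\norm{\nabla F(\w_t)}^2$. If the step size may depend on $L$ and $\sigma_1$, a few lines show that the smallest squared gradient norm over $T$ steps is $\mathcal O(1/\sqrt T)$ in expectation \cite{GL13,BCN18}. AdaGrad-Norm \cite{SM10,WWB19}, the scalar version of AdaGrad \cite{DHS11,MS10}, knows neither constant. It fixes arbitrary $\eta,b_0>0$ and runs
\begin{equation}\tag{AG-Norm}\label{eq:alg}
\w_{t+1}=\w_t-\frac{\eta}{b_t}\,\g_t,\qquad b_t^2=b_{t-1}^2+\norm{\g_t}^2 .
\end{equation}
Faw et al.\ \cite{FTCMSW22} proved that \eqref{eq:alg} nevertheless matches the tuned rate up to logarithms. Their proof is long, and Wang, Zhang, Ma and Chen \cite{WZMC23} later found a much shorter analysis. Both arguments imitate the one for tuned SGD by taking a conditional expectation of the progress made in each step. This is awkward, because $b_t$ depends on $\g_t$. We show that the theorem becomes elementary if the step sizes are removed first, on each sample path.

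\subsection{Contributions, Challenges and Key Insights}

Our contribution is a self-contained proof of the main theorem of \cite{FTCMSW22} (their Theorem~4, stated formally as their Theorem~35), up to absolute constants. We prove one explicit bound on $\sum_t\norm{\nabla F(\w_t)}^2$ (Theorem~\ref{thm:main}), from which both the general rate and the small-noise rate follow (Corollary~\ref{cor:rates}).

\paragraph{Challenge 1: The step size depends on the current gradient.}
Smoothness gives an upper bound on $\sum_t\ip{\nabla F(\w_t)}{\g_t}/b_t$, but the noise in this sum is not centered.

\emph{Key Insight 1: Only the sign of the unweighted sums matters.}
The noise in the sums $A_t=\sum_{s\le t}\ip{\nabla F(\w_s)}{\g_s}$ is centered. After the last time at which $A_t\le0$, summation by parts lets us replace every weight $1/b_t$ by $1/b_T$ (Lemma~\ref{lem:parts}). This needs only that the weights are non-increasing, so it is irrelevant how they depend on the noise.

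\paragraph{Challenge 2: The noise grows with the unbounded gradients.}
If one gradient were comparable to all the earlier ones together, its noise alone could change the sign of $A_t$.

\emph{Key Insight 2: No single gradient dominates.}
By smoothness, each squared gradient norm is at most about the square root of the running sum of squared gradient norms (Lemma~\ref{lem:single}). Second moments therefore suffice to keep $A_t$ positive once that sum is large (Lemma~\ref{lem:max}).

\paragraph{Related Work.}
Ward, Wu and Bottou \cite{WWB19} introduced a step size proxy to treat bounded gradients and bounded variance. To remove both restrictions, Faw et al.\ \cite{FTCMSW22} sort the times by the size of the bias, pair each bad time with several good ones, and improve a moment bound recursively. We share with them only a crude polynomial estimate, reproved as Lemma~\ref{lem:log}.

The closest work, and the simplest earlier proof we know under the same assumptions, is that of Wang et al.\ \cite{WZMC23}. They use the proxy $\eta/b_{t-1}$ and bound its bias by increments of the auxiliary function $\norm{\nabla F(\w_t)}^2/b_t$ plus further error series. This controls a weighted gradient sum in expectation, and a second stage converts that into a bound on the unweighted sum. Our proof has no proxy, bias term or auxiliary function, and it reaches the unweighted sum directly. Two of our ingredients do appear in theirs: the monotonicity of the step sizes, and the comparison of consecutive squared gradient norms. They also already obtain the rate $\log(T)/\sqrt T$, and $\widetilde{\mathcal O}(1/T)$ when $\sigma_0=0$. Their stated bound, however, scales as $\delta^{-2}$ in the failure probability and polynomially in $1/b_0$. The general rate of \cite{FTCMSW22}, like ours, scales as $\delta^{-3/2}$ and logarithmically in $1/b_0$. Proxies are also used in the later analyses \cite{HL24,JWW24}.

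The sum $A_T$ appears in the regret-style arguments of Kavis, Levy and Cevher \cite{KLC22} and Attia and Koren \cite{AK23}, who divide the descent inequality by the step size and sum the \emph{function values} by parts. That brings in $\max_tF(\w_t)$, which they control using a proxy and stronger noise assumptions. Liu \cite[Theorem~4.2]{Liu26} follows this route without a proxy, but assumes that $F$ is bounded above. We sum the \emph{inner products} by parts, so no upper bound on $F$ is needed. Finally, the stopping argument in Lemma~\ref{lem:max} is the classical one behind the H\'ajek--R\'enyi--Chow inequality \cite{HR55,Cho60}.

\section{Preliminaries}

Let $F:\mathbb R^d\to\mathbb R$ satisfy $F^*=\inf F>-\infty$. Fix a starting point $\w_1$ and a horizon $T\ge1$, and put $\Delta=F(\w_1)-F^*$. Let $\F_t$ be generated by $\g_1,\dots,\g_t$. Norms are Euclidean, and $\lesssim$ hides only absolute constants. Our assumptions are those of \cite{FTCMSW22}.

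\begin{assumption}[Unbiased gradients]\label{as:unbiased}
$\E[\g_t\mid\F_{t-1}]=\nabla F(\w_t)$ for all $t$.
\end{assumption}
\begin{assumption}[Affine variance]\label{as:affine}
There are $\sigma_0,\sigma_1\ge0$ such that, for all $t$,
$\E[\norm{\g_t-\nabla F(\w_t)}^2\mid\F_{t-1}]\le\sigma_0^2+\sigma_1^2\norm{\nabla F(\w_t)}^2$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
$\nabla F$ is $L$-Lipschitz for some $L>0$.
\end{assumption}

We write
\[
\gamma_t=\norm{\nabla F(\w_t)},\qquad
S_t=\sum_{s=1}^t\gamma_s^2,\qquad
A_t=\sum_{s=1}^t\ip{\nabla F(\w_s)}{\g_s},\qquad
U=\sum_{t=1}^T\frac{\norm{\g_t}^2}{b_t^2},
\]
with $S_0=A_0=0$. Note that $\gamma_t$ and $S_t$ are $\F_{t-1}$-measurable, and that
\begin{equation}\label{eq:second}
\E[\norm{\g_t}^2\mid\F_{t-1}]\le\sigma_0^2+(1+\sigma_1^2)\gamma_t^2 .
\end{equation}
As is usual for AdaGrad \cite{LO19,WWB19}, we compare sums with integrals. The three sums below are lower Riemann sums for $x^{-1}$, $x^{-2}$ and $x^{-3/2}$, so for every $c>0$,
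\begin{equation}\label{eq:sums}
U\le\log\frac{b_T^2}{b_0^2},\qquad
\sum_{t=1}^T\frac{\gamma_t^2}{(c+S_t)^2}\le\frac1c,\qquad
\sum_{t=1}^T\frac{\gamma_t^2}{(c+S_t)^{3/2}}\le\frac2{\sqrt c}.
\end{equation}
Our logarithms involve the same polynomial as those of \cite{FTCMSW22}, namely
\[
f(T)=e+\frac{\sigma_0^2T+(1+\sigma_1^2)\,T(\gamma_1+\eta LT)^2}{b_0^2}.
\]

\begin{lemma}[Logarithmic control of the steps]\label{lem:log}
$\E[e^U]\le f(T)$.
\end{lemma}
\begin{proof}
Every step has length at most $\eta$, so $\gamma_t\le\gamma_1+\eta LT$ for $t\le T$. By \eqref{eq:sums} and \eqref{eq:second}, $\E[e^U]\le\E[b_T^2]/b_0^2\le f(T)$.
\end{proof}

This deterministic bound on $\gamma_t$ also makes all expectations below finite. The next lemma is a discrete form of the one-dimensional Agmon inequality $\norm{h}_\infty^2\le2\norm{h}_2\norm{h'}_2$.

\begin{lemma}[No single gradient dominates]\label{lem:single}
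Let $D=\gamma_1+2\eta L\sqrt U$. On every sample path, $\gamma_t^2\le D\sqrt{S_t}$ for all $t\in[T]$.
\end{lemma}
\begin{proof}
Smoothness gives $\gamma_{s+1}-\gamma_s\le\eta L\norm{\g_s}/b_s$. Multiply by $\gamma_s+\gamma_{s+1}$, sum over $s<t$, and apply Cauchy--Schwarz:
\[
\gamma_t^2\le\gamma_1^2+\eta L\sum_{s<t}(\gamma_s+\gamma_{s+1})\frac{\norm{\g_s}}{b_s}
\le\gamma_1\sqrt{S_t}+2\eta L\sqrt{S_tU}.\qedhere
\]
\end{proof}

\section{Motivating the Proof}

By smoothness,
$F(\w_{t+1})\le F(\w_t)-\eta\ip{\nabla F(\w_t)}{\g_t}/b_t+\frac12\eta^2L\norm{\g_t}^2/b_t^2$.
Summing over $t$ and using $F\ge F^*$, we find that every sample path satisfies
\begin{equation}\label{eq:descent}
\sum_{t=1}^T\frac{A_t-A_{t-1}}{b_t}\le\frac\Delta\eta+\frac{\eta L}2\,U .
\end{equation}
The right side is logarithmic in $T$ by Lemma~\ref{lem:log}. We would like the left side to be at least of order $S_T/b_T$. Since $b_T^2$ is typically at most of order $T+S_T$, this would force $S_T=\widetilde{\mathcal O}(\sqrt T)$.

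\paragraph{Correlated step sizes: positive partial sums suffice.}
When the left side of \eqref{eq:descent} is written as a combination of $A_1,\dots,A_T$, all coefficients are non-negative, and that of $A_T$ is $1/b_T$. If all the $A_t$ were positive, the left side would thus be at least $A_T/b_T$.

\paragraph{Affine variance: the partial sums become positive.}
The difference $S_t-A_t$ is a martingale. By Lemma~\ref{lem:single}, its conditional variances add up to at most $\sigma_0^2S_t+\sigma_1^2DS_t^{3/2}$. This is of lower order than $S_t^2$, however large $\sigma_1$ may be. We therefore expect $A_t$ to be comparable to $S_t$ once $S_t$ passes a threshold $r^2$, which depends on $T$ only through a logarithm. Before that time, Cauchy--Schwarz is good enough.

\section{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:unbiased}--\ref{as:smooth} hold, and let $\eta,b_0>0$ and $\delta\in(0,1)$. Define
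\[
\Lambda=\log\frac{9f(T)}\delta,\qquad
r=\frac{3\sigma_0}{\sqrt\delta}+\frac{18\sigma_1^2(\gamma_1+2\eta L\sqrt\Lambda)}{\delta},\qquad
K=\frac{2\Delta}\eta+\eta L\Lambda+2r\sqrt\Lambda .
\]
Then, with probability at least $1-\delta$, \eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
\sum_{t=1}^T\norm{\nabla F(\w_t)}^2\le3K\sqrt{\frac{b_0^2+\sigma_0^2T}{\delta}}+\frac{10(1+\sigma_1^2)K^2}{\delta}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rates}
Let $Q=\Delta/\eta+\sigma_0+\sigma_1^2\gamma_1+(1+\sigma_1^2)\eta L$ and $H=\Delta/\eta+(\sigma_0+\eta L)\log f(T)$. In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate1}
\min_{t\in[T]}\norm{\nabla F(\w_t)}^2\lesssim
\frac{Q\,\bigl(b_0+\sigma_0+(1+\sigma_1)\gamma_1\bigr)\log(Tf(T))}{\sqrt{\delta^3T}},
\end{equation}
and, if $\sigma_1\le1$, also
\begin{equation}\label{eq:rate2}
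\min_{t\in[T]}\norm{\nabla F(\w_t)}^2\lesssim
\frac{(\sigma_0+\sigma_1^2\gamma_1)H}{\delta^2\sqrt T}+\frac{(b_0+H)H}{\delta^2T}.
\end{equation}
\end{corollary}

These imply the two bounds in the main theorem of \cite{FTCMSW22}. In the $1/\sqrt T$ terms, that theorem has the logarithm to the powers $13/4$ and $9/4$, and its second bound requires $\sigma_1\le1/8$. The corollary follows from \eqref{eq:main} by substitution and the trivial bound $\min_t\gamma_t\le\gamma_1$. Appendix~\ref{app:rates} gives this arithmetic and compares the constants. We now prove Theorem~\ref{thm:main} in full.

\subsection{Removing the Step Sizes via Summation by Parts}

\paragraph{Key Idea: Cut at the last non-positive partial sum.}
This time is not a stopping time, which does no harm because the argument is deterministic.

\begin{lemma}\label{lem:parts}
Let $m$ be the largest index in $\{0,\dots,T\}$ with $A_m\le0$. On every sample path,
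\[
\frac{A_T}{b_T}\le\frac\Delta\eta+\frac{\eta L}2\,U+\sqrt{S_mU}.
\]
\end{lemma}
\begin{proof}
If $m=T$, the left side is non-positive. Otherwise, split the sum in \eqref{eq:descent} at $m$. By Cauchy--Schwarz, its first $m$ terms add up to at least $-\sum_{t\le m}\gamma_t\norm{\g_t}/b_t\ge-\sqrt{S_mU}$. The remaining terms add up to
\[
\frac{A_T}{b_T}-\frac{A_m}{b_{m+1}}+\sum_{m<t<T}A_t\Bigl(\frac1{b_t}-\frac1{b_{t+1}}\Bigr)\ \ge\ \frac{A_T}{b_T},
\]
since $A_m\le0$, $A_t>0$ for $t>m$, and $b_t\le b_{t+1}$.
\end{proof}

\subsection{Keeping the Partial Sums Positive via a Maximal Inequality}

\paragraph{Key Idea: Normalize by the true gradients.}
The sum $S_t$ is known before $\g_t$ is drawn, so it can be moved through conditional expectations.

\begin{lemma}\label{lem:max}
For every $r>0$,
\[
\Pr\bigl[S_t>r^2+2A_t\text{ for some }t\in[T]\bigr]\le4\Bigl(\frac{\sigma_0^2}{r^2}+\frac{2\sigma_1^2\,\E[D]}{r}\Bigr).
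\]
\end{lemma}
\begin{proof}
The martingale $S_t-A_t$ has increments $\ip{\nabla F(\w_t)}{\nabla F(\w_t)-\g_t}$, whose conditional variances are at most $\sigma_0^2\gamma_t^2+\sigma_1^2\gamma_t^4$. Put
\[
X_t=\Bigl(\frac{S_t-A_t}{r^2+S_t}\Bigr)^2,\qquad v_t=\frac{\sigma_0^2\gamma_t^2+\sigma_1^2\gamma_t^4}{(r^2+S_t)^2}.
\]
Since $S_t$ is $\F_{t-1}$-measurable and $S_t\ge S_{t-1}$, we have $\E[X_t\mid\F_{t-1}]\le X_{t-1}+v_t$. If $S_t>r^2+2A_t$, then $X_t>1/4$. Let $\tau$ be the first $t\in[T]$ with $X_t>1/4$, or $T$ if there is none. By Markov's inequality and optional stopping, the probability in question is at most $4\,\E[X_\tau]\le4\,\E\sum_{t\le T}v_t$. Finally, Lemma~\ref{lem:single} gives $\gamma_t^4\le D\gamma_t^2\sqrt{r^2+S_t}$. Hence $\sum_{t\le T}v_t\le\sigma_0^2/r^2+2\sigma_1^2D/r$ on every sample path, by \eqref{eq:sums}.
\end{proof}

\subsection{Wrapping Up}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
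Set
\[
\lambda=3K\sqrt{\frac{b_0^2+\sigma_0^2T}{\delta}}+\frac{9(1+\sigma_1^2)K^2}{\delta},
\]
and consider the three events
\[
\text{(i) } U\le\Lambda,\qquad
\text{(ii) } S_t\le r^2+2A_t\ \text{ for all }0\le t\le T,\qquad
\text{(iii) } 2Kb_T\le\lambda+S_T .
\]

\emph{Step 1: The three events imply the bound.}
With $m$ as in Lemma~\ref{lem:parts}, (ii) gives $S_m\le r^2$. That lemma and (i) then give $2A_T\le Kb_T$. By (ii) and (iii),
\[
S_T\le r^2+Kb_T\le r^2+\tfrac12(\lambda+S_T).
\]
So $S_T\le\lambda+2r^2\le\lambda+K^2$, which implies \eqref{eq:main}.

\emph{Step 2: The three events are likely.}
By Lemma~\ref{lem:log} and Markov's inequality, (i) fails with probability at most $\delta/9$. For the other two events we use that
\begin{equation}\label{eq:pq}
p^2/x^2+q/x\le1\qquad\text{whenever } x=p+q>0\text{ and }p,q\ge0,
\end{equation}
where $p$ and $q$ are the two summands defining $x=r$ or $x=\lambda$.

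Lemma~\ref{lem:log} and Jensen's inequality give $\E[D]\le\gamma_1+2\eta L\sqrt\Lambda$. By Lemma~\ref{lem:max} and \eqref{eq:pq}, (ii) therefore fails with probability at most $4\delta/9$. (If $r=0$, there is no noise, so $A_t=S_t$ and (ii) holds almost surely.)

For (iii), we again use that $S_t\le S_T$ and that $S_t$ is $\F_{t-1}$-measurable. By \eqref{eq:second} and \eqref{eq:sums},
\[
\E\Bigl[\frac{b_T^2}{(\lambda+S_T)^2}\Bigr]
\le\frac{b_0^2}{\lambda^2}+\E\sum_{t=1}^T\frac{\norm{\g_t}^2}{(\lambda+S_t)^2}
\le\frac{b_0^2+\sigma_0^2T}{\lambda^2}+\frac{1+\sigma_1^2}{\lambda}
\le\frac{\delta}{9K^2},
\]
where the last step is \eqref{eq:pq}. By Markov's inequality, (iii) fails with probability at most $4\delta/9$. The three failure probabilities add up to at most $\delta$.
\end{proof}

\section{Conclusion}

The convergence of AdaGrad-Norm under affine variance can be proved without estimating the correlation between the step size and the stochastic gradient. Summation by parts reduces the problem to the sign of an unweighted sum, and smoothness makes that sum regular enough for a second-moment maximal inequality. The same argument covers all values of $\sigma_0$ and $\sigma_1$.

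\appendix

\section{Reading Off the Convergence Rates}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Assume \eqref{eq:main} and let $\mu=\min_{t\in[T]}\gamma_t^2$. Then $\mu\le S_T/T$ and $\mu\le\gamma_1^2$. By considering the cases $y\le\gamma_1$ and $y>\gamma_1$, we see that for $x,y\ge0$,
\begin{equation}\label{eq:cap}
\mu\le x+y^2\quad\Longrightarrow\quad\mu\le x+\gamma_1y .
\end{equation}
We also use $\gamma_1^2\le2L\Delta$, which follows from $F^*\le F(\w_1-\nabla F(\w_1)/L)\le F(\w_1)-\gamma_1^2/(2L)$.

\emph{The general rate.}
Since $\gamma_1\le\Delta/\eta+\eta L/2\le Q$, the bound \eqref{eq:rate1} follows from $\mu\le\gamma_1^2$ when $\delta<1/T$. Otherwise $\Lambda\lesssim\log(Tf(T))$, and so $K\lesssim Q\log(Tf(T))/\delta$. Dividing \eqref{eq:main} by $T$ and applying \eqref{eq:cap} gives
\[
\mu\lesssim\frac{K\bigl(b_0+\sigma_0+(1+\sigma_1)\gamma_1\bigr)}{\sqrt{\delta T}},
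\]
which proves \eqref{eq:rate1}.

\emph{The small-noise rate.}
Let $\sigma_1\le1$, and write $K=K_0+K_1$ with $K_0=2\Delta/\eta+\eta L\Lambda$ and $K_1=2r\sqrt\Lambda$. Applying \eqref{eq:cap} only to the part of \eqref{eq:main} containing $K_1^2$ gives
\begin{equation}\label{eq:split}
\mu\lesssim\frac{\sigma_0K+\gamma_1K_1}{\sqrt{\delta T}}+\frac{b_0K}{\sqrt\delta\,T}+\frac{K_0^2}{\delta T}.
\end{equation}
By the AM--GM inequality, $\gamma_1\sqrt\Lambda\le\sqrt{2L\Delta\Lambda}\le K_0$, and hence $K_1\lesssim(\sigma_0\sqrt\Lambda+\sigma_1^2K_0)/\delta$. Together with $1\le\Lambda\lesssim\delta^{-1/2}\log f(T)$, these two bounds yield
\[
K_0\lesssim\frac H{\sqrt\delta},\qquad
K\lesssim\frac H{\delta^{3/2}},\qquad
\gamma_1K_1\lesssim\frac{(\sigma_0+\sigma_1^2\gamma_1)K_0}{\delta}\lesssim\frac{(\sigma_0+\sigma_1^2\gamma_1)H}{\delta^{3/2}}.
\]
Substituting into \eqref{eq:split} proves \eqref{eq:rate2}.
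\end{proof}

\paragraph{Comparison with the original statement.}
Put $\ell=\log(T^2f(T))$. This is the logarithm in Theorem~35 of \cite{FTCMSW22}, which their Theorem~4 abbreviates to $\log(T)$. The latter theorem asserts that each of the following holds with probability at least $1-\delta$:
\[
\mu\lesssim\frac{(1+\sigma_1)R^2\,\ell^{13/4}}{\sqrt{\delta^3T}},
\qquad\text{and, for }\sigma_1\le\tfrac18,\qquad
\mu\lesssim\frac{(\sigma_0C_0+\sigma_1C_1)\,\ell^{9/4}}{\delta^2\sqrt T}+\frac{(b_0+C_0)^2\,\ell^2}{\delta^2T}.
\]
Here $R=\Delta/\eta+b_0+\sigma_0+(1+\sigma_1^2)\gamma_1+(1+\sigma_1^6)\eta L$, $C_0=\Delta/\eta+\sigma_0+\eta L$, and $C_1=(b_0+\gamma_1+C_0)^2$. The first bound follows from \eqref{eq:rate1}, because $Q\le2R$ and $b_0+\sigma_0+(1+\sigma_1)\gamma_1\le(1+\sigma_1)R$. The second follows from \eqref{eq:rate2}, because $H\le C_0\ell$ and $\gamma_1C_0\le C_1$.

The more detailed bounds of their Theorem~35 follow in the same way, up to absolute constants. In terms of the constants $c_0,c_1$ defined there, $H\lesssim(\Delta+c_0\log f(T))/\eta$ and $Q\lesssim(\Delta+c_1)/\eta$. For the last inequality, use $\gamma_1\le\Delta/\eta+\eta L/2$ when $\sigma_1\le1/4$, and the $\sigma_1$-dependent terms of $c_1$ otherwise.

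\end{document}
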